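# The Minimal Margin of AdaBoost: A Tight Factor of Two and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Several boosting algorithms provably approach the best possible minimal margin $\rho^*$, and the number of hypotheses needed to do so is known. AdaBoost itself is much less understood. It is guaranteed a minimal margin of about $\rho^*/2$ in the limit, but for a base learner that always returns the best hypothesis, the standard counterexample only shows that it can stop at $\frac89\rho^*$. We prove that the factor $1/2$ is tight. Our main result is that AdaBoost can simulate any counter machine, in such a way that its minimal margin tends to $\rho^*$ if the machine halts and to $(1/2+\varepsilon)\rho^*$ or less otherwise. It is therefore undecidable whether AdaBoost maximizes the minimal margin on a given finite data set, and no algorithm approximates its limiting margin within a factor less than two. We also show that the classifier produced by AdaBoost need not converge. All results hold for decision stumps on Boolean features.

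## 1 Introduction

AdaBoost [FS97] builds an accurate classifier as a weighted vote of simple ones. Its input is a data set $\{(x_i,y_i)\}_{i=1}^n$ with labels in $\{-1,+1\}$ and a finite set $\mathcal H$ of base hypotheses with values in $\{-1,+1\}$. It maintains a distribution $D_t$ on the data, which is initially uniform. In round $t=0,1,\dots$ it selects a hypothesis $h_t$ with the largest *edge* $r_t=\sum_iD_t(i)y_ih_t(x_i)$, gives it the weight $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$, and multiplies $D_t(i)$ by $e^{-\alpha_ty_ih_t(x_i)}$. After normalization, the update is
$$D_{t+1}(i)=\frac{D_t(i)}{1+r_t\,y_ih_t(x_i)}.\tag{1}$$
After $T$ rounds, the normalized vote and its minimal margin are
$$f_T=\frac{\sum_{t<T}\alpha_th_t}{\sum_{t<T}\alpha_t},\qquad \rho_T=\min_i\,y_if_T(x_i).$$
Let $\rho^*$ be the largest minimal margin of any combination of base hypotheses whose weights have $\ell_1$-norm one. The difference $\rho^*-\rho_T$ is the *gap*.

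Margins are the best known explanation of why AdaBoost generalizes [SFBL98], and this prompted a search for algorithms with a small gap [Bre99, GS98, RW05]. Grønlund, Larsen and Mathiasen [GLM19] completed that search by showing that $\Theta(\lg(nv^2)/v^2)$ hypotheses are necessary and sufficient for a gap of $v$.

All of these algorithms modify or replace AdaBoost. They leave open the question that started the search: what minimal margin does AdaBoost itself reach?

We give two answers. In the worst case it reaches half of $\rho^*$. On a given data set, no algorithm can determine the answer to within a better factor than this.

### 1.1 Previous Work on the Margin of AdaBoost

**Guarantees.** Suppose $0<\rho^*<1$. The analysis in [SFBL98] gives $\liminf_T\rho_T\ge\rho^*/2$. Rätsch and Warmuth [RW05] sharpened this to
$$\liminf_T\rho_T\ \ge\ \Upsilon(\rho^*),\qquad\text{where}\quad\Upsilon(r)=\frac{-\ln(1-r^2)}{\ln\frac{1+r}{1-r}}.$$
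Here $\Upsilon(r)>r/2$, and $\Upsilon(r)/r\to1/2$ as $r\to0$.

**Counterexamples.** Rudin, Daubechies and Schapire [RDS04] studied (1) as a dynamical system. They found stable cycles, and an instance with $\rho^*=3/8$ on which the minimal margin tends to $1/3$. They later showed that the bound $\Upsilon$ is tight when the base learner may deliberately return hypotheses that are worse than the best one [RSD07]. For a base learner that maximizes the edge, we know of no earlier proof that the factor $1/2$ is tight.

**Dynamics.** The question of whether the distributions $D_t$ always approach a cycle was posed in [RSD12]. Wang [Wan26] recently gave a computer-assisted counterexample, built from a product of two small instances. Other learning dynamics are known to be capable of general computation, including online gradient descent [CRW19] and replicator dynamics in games [AFP23]. Those constructions do not cover AdaBoost, where the update rule dictates both the step and its length.

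### 1.2 Our Results on the Margin of AdaBoost

For odd $m\ge3$, let $r^{(m)}$ be the solution of $\Upsilon(r)=1/m$. We will see that $\frac2{m+1}<r^{(m)}<\frac2m$.

**Theorem 1.** *For every odd $m\ge3$ and every rational $\rho\in[1/m,r^{(m)})$, there is an instance with $\rho^*=\rho$ on which $\rho_T\to1/m$.*

Taking $\rho=2/(m+1)$ shows that the factor $1/2$ is tight. Letting $\rho$ approach $r^{(m)}$ shows that the Rätsch–Warmuth bound is approached arbitrarily closely near each of the points $r^{(m)}$.

Our main result says that which extreme occurs can depend on an arbitrary computation.

**Theorem 2.** *Fix an odd $k\ge5$. There is an algorithm that converts a counter machine and its input into an instance with $\rho^*=1/k$ such that*
$$\lim_{T\to\infty}\rho_T=\begin{cases}1/k&\text{if the machine halts,}\\[2pt] 1/(2k-3)&\text{otherwise.}\end{cases}$$
*Moreover, $\rho_T\le1/(2k-3)$ whenever $T$ is at most the running time of the machine. The input of the machine affects only the number of times each training point is repeated.*

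**Corollary 3.** *Let $\varepsilon>0$.*

1. *It is undecidable whether $\rho_T\to\rho^*$ on a given instance.*
2. *No algorithm computes, for every instance on which $\rho_\infty=\lim\rho_T$ exists and is positive, a number in $[\rho_\infty,(2-\varepsilon)\rho_\infty]$.*
3. *Among instances on which $\rho_T\to\rho^*>0$, the first round with $\rho_T\ge(1/2+\varepsilon)\rho^*$ is not bounded by any computable function of the size of the instance.*

*Proof.* Choose $k$ large in Theorem 2. A decision procedure, an approximation algorithm or a computable bound would then solve the halting problem for counter machines, which is undecidable [Min67]. ∎

The factor in the second item is optimal, because $\rho^*$ is the value of a linear program and lies in $[\rho_\infty,2\rho_\infty]$. The third item should be compared with the $O(\lg(nv^2)/v^2)$ hypotheses used by SparsiBoost [GLM19]. With a universal machine, all three items hold for one fixed set of distinct points and hypotheses.

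The high level idea is as follows. A set of *heavy* points has almost all of the weight and keeps AdaBoost on a stable cycle. This fixes the step length and provides a clock. Many hypotheses agree on the heavy points, so a set of *light* points decides which of them is selected. The weights of the light points store the state and the counters of the machine.

While the machine runs, the light points slowly lose weight. If it halts, they slowly gain weight, until they move AdaBoost to a second stable cycle with almost twice the margin.

The use of stable cycles follows [RDS04], and our cycle for $m=3$ is the one found there.

### 1.3 Doubts on Convergence

Breiman [Bre01] conjectured that AdaBoost eventually behaves like a random forest, drawing its hypotheses from a fixed distribution. Its vote would then converge. Belanich and Ortiz [BO12] proved convergence of the classifier and its margins under conditions that exclude ties between hypotheses in the limit. Our simulation shows that some condition is necessary.

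**Theorem 4.** *There is an instance on which the best hypothesis is unique in every round and $\rho_T\to1/7$, but the margin of some training point does not converge. Furthermore, there is a test point $x$ with*
$$\limsup_Tf_T(x)=1/7\qquad\text{and}\qquad\liminf_Tf_T(x)=-1/7 .$$

The prediction at $x$ thus changes infinitely often. In both directions, the confidence approaches the minimal margin on the training data.

## 2 Half the Optimal Margin

We describe an instance by its margin matrix, which has entries $y_ih(x_i)$, and a positive integer multiplicity for each row. We call the rows points and identify hypotheses with columns. The initial distribution is proportional to the multiplicities. AdaBoost is run in exact arithmetic, and $\|\cdot\|$ denotes the $\ell_1$-norm.

**Decision stumps.** To realize such a matrix with stumps, use each row $x$ as a feature vector with label $+1$, and add $-x$ with label $-1$ and the same multiplicity. The stumps are then the columns, their negations, and the two constants. The constants always have edge zero. Our proofs show that the selected column also beats every negated column, and the distributions that we use to bound $\rho^*$ can be split evenly between $x$ and $-x$. So all results hold for stumps.

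Fix an odd $m\ge3$. On the points $\mathbb Z_m=\{0,\dots,m-1\}$, define the hypotheses
$$u_c(a)=(-1)^{(c-a)\bmod m},\qquad c\in\mathbb Z_m .$$
They satisfy
$$\sum_au_c(a)=\sum_cu_c(a)=1,\qquad u_{c-1}+u_c=2\cdot\mathbf 1_{\{c\}}.\tag{2}$$
Let $\Phi_c(\pi)=\pi/(1+\langle\pi,u_c\rangle u_c)$ be the update (1) for the hypothesis $u_c$. We say that $u_c$ *leads* under $\pi$ if its edge is strictly larger than the absolute value of the edge of every other $u_{c'}$.

We need two lemmas. The first describes a cycle of AdaBoost. It also describes distributions with a smaller best edge from which the cycle is entered in one step, which we use in Section 3.

**Lemma 2.1.** *The concave function $\psi(x)=\frac{m+1}2\ln(1+x)+\frac{m-1}2\ln(1-x)$ has a unique zero $r=r^{(m)}$ in $(0,1)$, and the following hold.*

1. *$\Upsilon(r)=1/m$, $\psi'(r)<0$ and $2-r^2<mr<2$. In particular, $\frac2{m+1}<r<\frac2m$.*
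2. *There are strictly positive distributions $P_c$, $c\in\mathbb Z_m$, such that $u_c$ leads under $P_c$ with edge $r$, and $\Phi_c(P_c)=P_{c+1}$.*
3. *For $\frac r{2-r}<\tau<1$, the hypothesis $u_0$ leads with edge $\tau$ under the distribution $Q_\tau=P_1\cdot(1+\tau u_0)$, and $\Phi_0(Q_\tau)=P_1$.*

The second lemma says that the cycle is stable, even if every step is perturbed.

**Lemma 2.2.** *There are $C,\delta>0$ and $\theta<1$, depending only on $m$, with the following property. Let $\pi_0,\dots,\pi_T$ be distributions, let $j\in\mathbb Z_m$, and put $e_s=\|\pi_{s+1}-\Phi_{j+s}(\pi_s)\|$. If $\|\pi_0-P_j\|\le\delta$ and all $e_s\le\delta$, then for all $t\le T$,*
$$\|\pi_t-P_{j+t}\|\le C\Big(\theta^t\|\pi_0-P_j\|+\sum_{s<t}\theta^{t-1-s}e_s\Big).$$

On the cycle, every edge is about $2/m$ while the margin is only $1/m$. This leaves room for better hypotheses that AdaBoost never selects. We show this before proving the lemmas.

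*Proof of Theorem 1.* Choose $N$ such that $(1-\rho)N/2$ is an integer. The points are the pairs $(a,b)\in\mathbb Z_m\times\mathbb Z_N$. The hypotheses are the $u_c(a)$, together with $w_j(b)$ for $j\in\mathbb Z_N$. Here $w_j$ is $-1$ on the cyclic interval of length $(1-\rho)N/2$ that starts at $j$, and $+1$ elsewhere.

The uniform vote over the $w_j$ has margin $\rho$ on every point. Under the uniform distribution on the pairs, every hypothesis has edge $1/m$ or $\rho$, so no combination has average margin above $\rho$. Hence $\rho^*=\rho$.

Give $(a,b)$ a multiplicity proportional to $\pi_0(a)$, where $\pi_0$ is a rational distribution close to $P_0$. As long as AdaBoost selects $u_0,u_1,u_2,\dots$, the distribution $D_t$ is the product of a distribution $\pi_t$ and the uniform distribution, with $\pi_{t+1}=\Phi_t(\pi_t)$. So every $w_j$ has edge $\rho<r$. By Lemma 2.2, $\|\pi_t-P_t\|\le C\theta^t\|\pi_0-P_0\|$. If $\pi_0$ is close enough to $P_0$, then $u_t$ has the strictly largest absolute edge, and the pattern continues forever.

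The weights $\alpha_t$ converge to a positive limit. By (2), every margin therefore tends to $1/m$. ∎

### 2.1 The Cycle

*Proof of Lemma 2.1.* The function $\psi$ is strictly concave, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(x)\to-\infty$ as $x\to1$. So it has a unique zero $r\in(0,1)$, and $\psi'(r)<0$. The equation $\psi(r)=0$ is equivalent to $\Upsilon(r)=1/m$. Hence $mr=S'/S$, where
$$S=\sum_{j\ge1}\frac{r^{2j}}j,\qquad S'=\sum_{j\ge1}\frac{2r^{2j}}{2j-1}.$$
Comparing coefficients gives $S'<2S$ and
$$(2-r^2)S=2r^2+\sum_{j\ge2}\frac{j-2}{j(j-1)}r^{2j}<S'.$$
Thus $2-r^2<mr<2$. Finally, $r>(2-4/m^2)/m\ge2/(m+1)$ for $m\ge3$.

Put $q=1-r^2$, so that $(1+r)q^{(m-1)/2}=1$. For $0\le a<m$, define
$$p_a=\frac r2\,q^{\lfloor a/2\rfloor}(1+r)^{a\bmod 2},\qquad P_c(c+a)=p_a .$$
Summing geometric series shows that the even and the odd indices each have total mass $1/2$. So $P_0$ is a distribution, and $u_{-1}(a)=(-1)^a$ has edge zero under it. By (2), $u_0$ has edge $2p_0=r$.

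The hypothesis $u_0$ is $+1$ at $0$ and at odd $a$, and $-1$ at even $a\ge2$. Checking these three cases gives
$$p_a/(1+ru_0(a))=p_{a-1}\qquad(a\in\mathbb Z_m).\tag{3}$$
So $\Phi_0(P_0)=P_1$, and by rotation $\Phi_c(P_c)=P_{c+1}$.

Since $u_0$ has edge zero under $P_1$, the vector $Q_\tau$ is a distribution, $u_0$ has edge $\tau$ under it, and $\Phi_0(Q_\tau)=P_1$. Let $E_s$ be the edge of $u_s$ under $Q_\tau$, so that $E_0=E_m=\tau$. By (2),
$$E_s+E_{s+1}=g_s:=2p_s\,(1+(-1)^s\tau)\qquad(0\le s<m).$$
Therefore $E_{s+2}-E_s=g_{s+1}-g_s$ for $0\le s\le m-2$. The assumption on $\tau$ says that $\frac{1+\tau}{1-\tau}>\frac1{1-r}$, and the latter exceeds $1+r$. Hence
$$\frac{g_{s+1}}{g_s}=\frac{(1+r)(1-\tau)}{1+\tau}<1\ \text{ for even }s,\qquad \frac{g_{s+1}}{g_s}=\frac{(1-r)(1+\tau)}{1-\tau}>1\ \text{ for odd }s.$$
It follows that $\tau=E_0>E_2>\dots>E_{m-1}$ and $E_1<E_3<\dots<E_m=\tau$. Also $E_s=g_s-E_{s+1}>-\tau$. So $u_0$ leads under $Q_\tau$.

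Since $P_0=Q_r$, this also shows that $u_c$ leads under $P_c$. ∎

### 2.2 Stability

*Proof of Lemma 2.2.* Define $F(\pi)(a-1)=\Phi_0(\pi)(a)$. This is a smooth map of the open simplex, and $P_0$ is a fixed point. It suffices to show that the derivative of $F$ at $P_0$ has spectral radius less than one. In that case, for a suitable norm and some $\theta<1$, the map $F$ is a $\theta$-contraction on a ball around $P_0$. Small enough perturbations keep the rotated sequence inside this ball, and the claimed bound follows by induction.

The image of $F$ lies in the affine set $\mathcal L=\{\pi:\langle\pi,u_{-1}\rangle=0\}$. So we only need the eigenvalues on the tangent space of $\mathcal L$. On $\mathcal L$, the edge of $u_0$ is $2\pi(0)$ by (2). Thus $F$ agrees there with the map $\tilde F$, defined near $P_0$ in $\mathbb R^m$ by
$$\tilde F(\pi)(a-1)=\frac{\pi(a)}{1+2\pi(0)u_0(a)} .$$
Write a perturbation of $P_0$ as $(p_az_a)_a$. In the coordinates $z$, the derivative $G$ of $\tilde F$ is
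$$(Gz)_{a-1}=z_a-\frac{ru_0(a)}{1+ru_0(a)}\,z_0 .$$

Put $X(z)=\sum_{a\text{ even}}p_az_a$ and $Y(z)=\sum_{a\text{ odd}}p_az_a$. The tangent space of $\mathcal L$ is $\{X=Y=0\}$. Using (3), $p_0=r/2$ and $P_0(u_0=\pm1)=(1\pm r)/2$, we find
$$X(Gz)=\frac{Y(z)}{1+r},\qquad Y(Gz)=\frac{X(z)}{1-r}.$$
Hence the characteristic polynomial of $G$ factors as $\chi(\lambda)=(\lambda^2-1/q)\chi_0(\lambda)$, where $\chi_0$ is the characteristic polynomial on the tangent space. We must show that all roots of $\chi_0$ lie in the open unit disk.

The matrix $G$ is a companion matrix. With $\mu=\frac r{1+r}$ and $\nu=\frac r{1-r}$,
$$\chi(\lambda)=\lambda^m-1+\mu(1+\lambda^2+\dots+\lambda^{m-1})-\nu(\lambda+\lambda^3+\dots+\lambda^{m-2}).$$
Multiplying by $\lambda^2-1$ gives
$$(\lambda^2-1)\chi(\lambda)=\lambda^mR_1(\lambda)-R_2(\lambda),$$
where $R_1=\lambda^2+\mu\lambda-1-\nu$ and $R_2=\lambda^2-\nu\lambda-1+\mu$. For $\lambda=e^{i\phi}$, we have
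$$R_1/\lambda=\mu-\nu\cos\phi+i(2+\nu)\sin\phi,\qquad R_2/\lambda=\mu\cos\phi-\nu+i(2-\mu)\sin\phi .$$
So $R_1$ has no zero on the unit circle, and on that circle
$$|R_1|^2-|R_2|^2=4(\mu+\nu)\sin^2\phi\ \ge0.\tag{4}$$

By Rouché's theorem, $\lambda^mR_1-sR_2$ has at least $m$ roots in the open unit disk for every $0\le s<1$. Letting $s\to1$, we see that $(\lambda^2-1)\chi$, which has degree $m+2$, has at most two roots outside the closed disk. The factor $\lambda^2-1/q$ already supplies two. So all roots of $\chi_0$ lie in the closed disk.

By (4), a root on the unit circle must be $\pm1$. But
$$\chi(1)=\frac{r(1-mr)}q,\qquad\chi(-1)=\frac{mr+r^2-2}q,$$
and both are non-zero by Lemma 2.1. ∎

## 3 Simulating a Counter Machine

A counter machine has finitely many states and finitely many counters, each holding a non-negative integer. Its input is the initial contents of the counters. Each non-halting state carries one of two instructions:

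- increment a counter and move to a given state;
- test a counter, move to one state if it is zero, and otherwise decrement it and move to another.

A state thus has either one *increment* transition, or a *zero* and a *decrement* transition. The halting state has no transitions. We write $s(e)$ and $s'(e)$ for the source and the target of a transition $e$.

**Parameters.** Fix an odd $k\ge5$ and put $m=2k-3$. We keep the notation $r,u_c,P_c,\psi$ for the cycle on $\mathbb Z_m$, and write $r',v_c,P'_c,Q'_\tau$ for the cycle on $\mathbb Z_k$. By Lemma 2.1,
$$\frac{r'}{2-r'}<\frac1{k-1}=\frac2{m+1}<r<\frac2m<\frac2{k+1}<r'.\tag{5}$$
In particular, $v_0$ leads under $Q'_r$. Put
$$K=\frac{1+r}{1-r},\qquad\alpha=\frac{\ln K}2,\qquad\beta=\frac{1-1/K}{10},\qquad\kappa=\frac{\ln K}{K-1}.$$
Choose positive integers $A,B,J$ such that
$$2+2\beta<\frac{K\kappa A}J<2+3\beta,\qquad2-2\beta<\frac{\kappa B}J<2-\beta,\qquad B\ge A+2.\tag{6}$$
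The first two conditions can be met for all large $J$. They give $B/A>K(2-2\beta)/(2+3\beta)$, which exceeds $1$ because $K\ge1+10\beta$. So the third condition also holds for large $J$.

The set $\mathcal P$ of *places* consists of the states, the transitions, the counters, and two further elements called $\mathsf{ref}$ and $\mathsf{ballast}$. Put
$$M=M_0|\mathcal P|,\qquad L=JM,\qquad\sigma=\sigma_0/L^3 .$$
Here $M_0$ is a large integer, and $\sigma_0>0$ is a small rational chosen after $M_0$. Both depend only on $k$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ below also depend only on $k$. They do not depend on the machine, on $M_0$ or on $\sigma_0$.

**Points.** The *heavy* points are the pairs $(a,b)\in\mathbb Z_m\times\mathbb Z_k$. The *light* points are the pairs $(p,\ell)\in\mathcal P\times\mathbb Z_L$. We call $\ell$ the *layer*.

**Hypotheses.** For a transition $e$ that concerns counter $j$, define two sets of places.

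| type of $e$ | $\mathrm{Down}(e)$ | $\mathrm{Up}(e)$ |
|---|---|---|
| increment | $\{j\}$ | $\emptyset$ |
| zero | $\{j\}$ | $\{j\}$ |
| decrement | $\{\mathsf{ref}\}$ | $\{\mathsf{ref},j\}$ |

Each *phase* $c\in\{0,\dots,m-1\}$ has a list of *flip sets*, which are sets of light points.

- **Phase 1.** The set $(\{s(e),e\}\cup\mathrm{Down}(e))\times\mathbb Z_L$ for each transition $e$, and the set $\mathcal P\times I$ for each cyclic interval $I$ of length $A$.
- **Phase 2.** The set $(\{e,s'(e)\}\cup\mathrm{Up}(e))\times\mathbb Z_L$ for each transition $e$, and the set $\mathcal P\times I$ for each cyclic interval $I$ of length $B$.
- **Phase 3.** The set $\mathcal P\times\{\ell\}$ for each layer $\ell$.
- **All other phases.** Only the empty set.

For each phase $c$ and each of its flip sets $F$, there is a hypothesis of the *first kind*. Its entry is $u_c(a)$ on the heavy point $(a,b)$. On light points, its entry is $u_c(0)=(-1)^c$ outside $F$ and $-(-1)^c$ inside $F$.

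There are also $k$ hypotheses of the *second kind*, which we denote $v_0,\dots,v_{k-1}$. The entry of $v_c$ is $v_c(b)$ on the heavy point $(a,b)$, and $+1$ on every light point.

**Multiplicities.** Give the places the following weights $y_0$.

| place | weight |
|---|---|
| the start state | $K$ |
| every other state, and every transition | $1$ |
| a counter with initial value $v$ | $\beta K^{-v}$ |
| $\mathsf{ref}$ | $\beta K^{-1/2}$ |
| $\mathsf{ballast}$ | $M$ |

Let $z_0$ be the distribution on light points that is proportional to $y_0(p)K^{\ell/L}$ for $0\le\ell<L$. The target weights are
$$W^*(a,b)=P_0(a)\,Q'_{r-\sigma^2}(b),\qquad W^*(p,\ell)=\sigma^3z_0(p,\ell).$$
We use any integer multiplicities that, after a common scaling, are within a factor $e^{\sigma^3}$ of $W^*$. The target weights are computable positive reals, so such integers can be computed. The construction thus works for an open set of initial distributions.

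**The ideal process.** We first ask what would happen to the light points if every step had length exactly $\alpha$. Start from $z_0$. Round $t$ has phase $t\bmod m$.

- In phases 1 and 3, select the flip set of largest weight and divide its weights by $K$.
- In phase 2, select the flip set of smallest weight and multiply its weights by $K$.
- In the other phases, select the empty set.

Let $z_t$ be the weights before round $t$, and let $\zeta_t$ be their sum. The hypothesis given by the phase and the selected flip set is the *ideal hypothesis* of round $t$.

**Lemma 3.1.** *In every $m$ rounds, the ideal process selects the flip sets of the next transition of the machine, until the machine halts. Furthermore:*

1. *In round $t$, the weight of the selected flip set differs from that of every other flip set of the same phase by $\Omega(\zeta_t/L^2)$.*
2. *Until the machine halts, $\zeta_t=O(K^{-t/(mL)})$. If it halts, then $\zeta_t\to\infty$.*
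3. *$\zeta_s=\Theta(\zeta_t)$ whenever $|s-t|\le L$, and $\sum_{s\le t}\zeta_s=O(L\max_{s\le t}\zeta_s)$.*

The next lemma describes the real run.

**Lemma 3.2.** *Until the simulated machine halts, the ideal hypothesis is the unique best hypothesis in every round of AdaBoost. If the machine never halts, then $\alpha_t\to\alpha$ and the total weight of the light points under $D_t$ tends to zero. If it halts, then from some round on AdaBoost selects $v_0,v_1,v_2,\dots$ cyclically, and $r_t\to r'$.*

We first show that the two lemmas imply our theorems.

*Proof of Theorem 2.* The uniform vote over the $v_c$ has margin $1/k$ on heavy points and $1$ on light points. Under the uniform distribution on the heavy pairs, hypotheses of the first kind have edge $1/m$ and those of the second kind have edge $1/k$. So $\rho^*=1/k$. The same distribution shows that $\rho_T\le1/m$ while only the first kind has been used, which is the case at least until the machine halts.

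Suppose the machine halts. By Lemma 3.2, $f_T$ converges to the uniform vote over the $v_c$. Hence $\rho_T\to1/k$.

Suppose it does not halt. The phases occur cyclically and $\alpha_t\to\alpha$, so by (2) the margin of every heavy point tends to $1/m$. Now $D_T(i)$ is proportional to $D_0(i)\exp(-y_if_T(x_i)\sum_{t<T}\alpha_t)$, and the light weights tend to zero. So the margin of each light point is at least $1/m-o(1)$. Hence $\rho_T\to1/m=1/(2k-3)$.

The input of the machine enters the construction only through $y_0$. ∎

*Proof of Theorem 4.* Take $k=5$, so that $m=7$. Consider a subroutine that replaces the value $N$ of a counter by $N^2$ in $\Theta(N^2)$ steps. It does so by adding $N$ to an empty accumulator $N$ times and then moving the result back. Our machine starts with $N=2$ and alternates forever between two copies of this subroutine, with disjoint sets of states $S_+$ and $S_-$. At the end of a call, the fraction of all steps that were spent in that call tends to one.

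In the realization by stumps, a test point may assign arbitrary values to the columns. Let $h(x)=\pm1$ for the phase 1 hypotheses of transitions that leave $S_\pm$. Let $h(x)=+1$ for all hypotheses in half of the other $m-1$ phases, and $h(x)=-1$ in the other half. The remaining values are arbitrary. If $j_\pm$ steps have been taken from $S_\pm$ in the first $T$ rounds, then by Lemma 3.2,
$$f_T(x)=\frac{j_+-j_-}{m(j_++j_-)}+o(1).$$
The upper and lower limits are therefore $\pm1/m$.

Finally, compare the light points $(\text{accumulator},0)$ and $(\mathsf{ballast},0)$. If the accumulator holds $v$ after $T$ rounds, their margins differ by $2v/T+o(1)$. We have $v=0$ infinitely often and $v=\Omega(T)$ infinitely often. So the two margins cannot both converge. ∎

It remains to prove the two lemmas.

### 3.1 The Ideal Process

*Proof of Lemma 3.1.* Each flip set is either a set of places times all layers, or all places times a set of layers. So the weights always have the form $z_t(p,\ell)=y_t(p)x_t(\ell)$. Flip sets of transitions change only $y$, and the other flip sets change only $x$.

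*The layers.* We claim that $x_t$ is always a multiple of a cyclic shift of $(K^{\ell/L})_{0\le\ell<L}$. For such a vector, the heaviest interval of length $A$ consists of the $A$ largest entries. Dividing them by $K$ gives a vector of the same form and multiplies the sum by $K^{-A/L}$. In the same way, multiplying the lightest interval of length $B$ by $K$ preserves the form and multiplies the sum by $K^{B/L}$. Phase 3 multiplies the sum by $K^{-1/L}$. In each case, the best interval differs from all others of the same length by at least a fraction $(K^{1/L}-1)/(KL)=\Omega(1/L^2)$ of the total weight.

*Scores.* Define the *score* of a flip set $F$ as $Mz_t(F)/\zeta_t$. The invariant below keeps all places except the ballast at weight at most $K$, so
$$M\le\sum_py_t(p)\le M(1+K/M_0).$$
The score of a transition's flip set $S\times\mathbb Z_L$ is therefore $y_t(S)+O(1/M_0)$. The best intervals in phases 1 and 2 have the scores
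$$M\,\frac{K-K^{1-A/L}}{K-1}=\frac{K\kappa A}J+O(1/M_0),\qquad M\,\frac{K^{B/L}-1}{K-1}=\frac{\kappa B}J+O(1/M_0).$$
Every comparison below holds with a positive difference that depends only on $k$. For large $M_0$ we may thus ignore the error terms. A constant difference in score is a fraction $\Omega(1/M)$ of the total weight, so item 1 will follow.

*The invariant.* At the start of each period of $m$ rounds, $y$ is given by the table for $y_0$, with the current state and the current counter values in place of the initial ones.

*A running machine.* In phase 1, a transition that leaves the current state has score at least $K+1\ge2+10\beta$. Any other transition has score at most $2+\beta$. By (6), an interval has score less than $2+3\beta$. So a transition $e$ that leaves the current state is selected.

If the instruction tests a counter with value $v$, then the zero transition has score $K+1+\beta K^{-v}$ and the decrement transition has score $K+1+\beta K^{-1/2}$. The former wins if $v=0$ and the latter if $v\ge1$. So $e$ is the correct transition.

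After phase 1, all states have weight $1$, the place $e$ has weight $1/K$, and all other transitions have weight $1$. In phase 2, the flip set of $e$ has score at most $1/K+1+2\beta=2-8\beta$. Any other transition has score at least $2$, and an interval has score more than $2-2\beta$. So the flip set of $e$ is selected.

This restores $e$ to weight $1$ and raises $s'(e)$ to $K$. Over the two phases, $\mathsf{ref}$ is unchanged. The weight of the counter is divided by $K$ for an increment, unchanged for a zero transition, and multiplied by $K$ for a decrement. So the invariant is preserved. Phase 3 then multiplies the sum of $x$ by $K^{-1/L}$.

*A halted machine.* No transition leaves the current state. In phase 1, every transition has score at most $2+\beta$, while the best interval has score more than $2+2\beta$. In phase 2, every transition has score at least $2$, while the best interval has score less than $2-\beta$. So intervals are selected in both phases, and $y$ never changes again. Each period multiplies the sum of $x$ by $K^{(B-A-1)/L}\ge K^{1/L}$.

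*The total weight.* The sum of $y$ stays in $[M,2M]$, and the sum of $x$ changes by a factor of at most $K^{B/L}$ per round. Up to constant factors, $\zeta_t$ is therefore a geometric sequence with ratio $K^{-1/(mL)}$ until the machine halts. Afterwards it is a geometric sequence with ratio $K^{(B-A-1)/(mL)}$. This gives items 2 and 3. ∎

### 3.2 AdaBoost Follows the Ideal Process

Condition $D_t$ on the heavy points, and let $\pi_t$ and $\pi'_t$ be the resulting distributions of $a$ and $b$. Let $\omega_t$ be the ratio of the total light weight to the total heavy weight. We use two observations.

**(i)** The edge of any hypothesis differs by at most $2\omega_t$ from its edge conditioned on the heavy points.

**(ii)** Up to a factor $e^{\pm\sigma^3}$, the heavy weights are always a function of $a$ times a function of $b$. Hypotheses of the first kind change only the first factor, and those of the second kind change only the second. So any sequence of steps of one kind moves the other marginal by $O(\sigma^3)$ in total.

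**Lemma 3.3.** *Let $\gamma\le\sigma$. Suppose that $\sigma^3\zeta_s\le\gamma$ for all $s\le t$, and that $v_0$ is not selected before round $t$. Then for every $s\le t$:*

1. *$\|\pi_s-P_s\|=O(\gamma)$ and $\omega_s=\Theta(\sigma^3\zeta_s)$.*
2. *The ideal hypothesis has edge $r+O(\gamma)$. It is strictly better than every other hypothesis or negated hypothesis, except possibly $v_0$.*
3. *The edge of $v_0$ is $\big(r-\sigma^2+O(\sigma^3)+\omega_s\big)/(1+\omega_s)$.*

*Proof.* Note that $\gamma\ge\sigma^3$, since $\zeta_0=1$. Put
$$d_s=\|\pi_s-P_s\|,\qquad\eta_s=2\sigma^3+2\sum_{i<s}|\alpha_i-\alpha|.$$
We use induction on $t$. Assume that in every round $s<t$ the ideal hypothesis was selected, $\eta_s\le1$, and $\pi_s$ was in a fixed small neighborhood of $P_s$.

Outside the flip set, a light point is reweighted exactly like the heavy points with $a=0$. Inside it, the point receives an extra factor $e^{-2\alpha_s}$ in odd phases and $e^{2\alpha_s}$ in even phases. The ideal process uses $K^{\mp1}=e^{\mp2\alpha}$ instead. So for all $s\le t$,
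$$\frac{D_s(p,\ell)}{D_s(\{0\}\times\mathbb Z_k)}=\frac{\sigma^3z_s(p,\ell)}{P_0(0)}\,e^{\xi}\qquad\text{for some }|\xi|\le\eta_s .\tag{7}$$
In particular, $\omega_s=O(\sigma^3\zeta_s)=O(\gamma)$ for $s<t$.

The distribution $\pi_{s+1}$ is proportional to $\pi_se^{-\alpha_su_s}$. By (i), it equals $\Phi_s(\pi_s)+O(\omega_s)$. Since $d_0=O(\sigma^3)$, Lemma 2.2 gives
$$d_s=O\Big(\theta^s\sigma^3+\sum_{i<s}\theta^{s-1-i}\omega_i\Big)\qquad(s\le t).\tag{8}$$
Thus $d_s=O(\gamma)$. We also have $|\alpha_s-\alpha|=O(d_s+\omega_s)$ for $s<t$. Summing (8) and using item 3 of Lemma 3.1,
$$\eta_t=O\Big(\sigma^3+\sum_{s<t}\sigma^3\zeta_s\Big)=O(L\gamma)=O(\sigma_0/L^2).$$
For small $\sigma_0$, this extends the assumptions on $\eta$ and $\pi$ to round $t$. Together with (7), it proves item 1.

Item 3 follows from (ii), since $\pi'_t=Q'_{r-\sigma^2}+O(\sigma^3)$ and $v_0$ is correct on all light points.

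For item 2, observation (i) shows that the ideal hypothesis has edge $r+O(\gamma)$. Recall that $u_t$ leads under $P_t$ and $v_0$ leads under $Q'_r$, both with edge $r$. So the following all have edge at most $r-\Omega(1)$: hypotheses of the first kind from other phases, the $v_c$ with $c\ne0$, and all negated hypotheses.

It remains to compare hypotheses of the current phase. They agree on the heavy points. The best of them therefore has the heaviest flip set in an odd phase, and the lightest flip set in an even phase. By (7), the fraction of the light weight in any set is within $O(\eta_t)=O(\sigma_0/L^2)$ of the same fraction under $z_t$. By item 1 of Lemma 3.1, the ideal flip set is the unique best one when $\sigma_0$ is small. ∎

### 3.3 Switching Cycles

*Proof of Lemma 3.2.* Until the machine halts we have $\zeta_t=O(1)$, so Lemma 3.3 applies with $\gamma=O(\sigma^3)$. The ideal hypothesis has edge $r+O(\sigma^3)$, while $v_0$ has edge $r-\sigma^2+O(\sigma^3)$. So the ideal hypothesis is the unique best one.

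If the machine never halts, then $\zeta_t\to0$ and hence $\omega_t\to0$. By (8), $d_t\to0$, and therefore $\alpha_t\to\alpha$.

Now suppose that the machine halts.

*The hypothesis $v_0$ is eventually selected.* Since $\zeta_t\to\infty$, there is a first round $t_1$ with $\sigma^3\zeta_{t_1}>\sigma$. By item 3 of Lemma 3.1, we have $t_1>L$, and $\sigma^3\zeta_s=\Theta(\sigma)$ in the window $t_1-L\le s<t_1$.

Suppose that $v_0$ is not selected before round $t_1$. Lemma 3.3 with $\gamma=\sigma$ gives $\omega_s=\Theta(\sigma)$ in the window. The selected edge is at least the edge of $v_0$. So by item 3 of that lemma, $r_s\ge r+\Omega(\sigma)$ throughout the window.

Consider the potential
$$\Lambda_s=\sum_{a\in\mathbb Z_m}\ln D_s(\{a\}\times\mathbb Z_k)=\sum_a\ln\frac{\pi_s(a)}{1+\omega_s}.$$
Each $u_c$ is $+1$ on $(m+1)/2$ values of $a$ and $-1$ on the others. So (1) gives $\Lambda_{s+1}-\Lambda_s=-\psi(r_s)$. The function $\psi$ is concave with $\psi(r)=0$ and $\psi'(r)<0$. Hence every round of the window increases $\Lambda$ by $\Omega(\sigma)$, for a total of $\Omega(L\sigma)$.

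On the other hand, item 1 of Lemma 3.3 shows that $\Lambda_s=\sum_a\ln p_a+O(\sigma)$ throughout the window. Since $L\ge M_0$, this is a contradiction when $M_0$ is large. So $v_0$ is first selected in some round $t^*<t_1$.

*AdaBoost stays on the second cycle.* In round $t^*$ we have
$$\omega_{t^*}=O(\sigma),\qquad\pi_{t^*}=P_{t^*}+O(\sigma),\qquad\pi'_{t^*}=Q'_r+O(\sigma).$$
By (i) and item 3 of Lemma 2.1, $\pi'_{t^*+1}=P'_1+O(\sigma)$.

Suppose inductively that $v_0,\dots,v_{j-1}$ were selected in rounds $t^*,\dots,t^*+j-1$, each with an edge bounded away from $0$ and $1$. Each of them is correct on all light points and wrong on a constant fraction of the heavy weight. So each of these rounds multiplies $\omega$ by $1-\Omega(1)$.

By (i), the steps of $\pi'$ are perturbed by $O(\omega_s)$. Lemma 2.2 for $\mathbb Z_k$ then gives $\pi'_{t^*+j}=P'_j+O(\sigma)$, uniformly in $j$. By (ii), $\pi_{t^*+j}=P_{t^*}+O(\sigma)$.

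It follows that $v_j$ has edge $r'+O(\sigma)$, and every other hypothesis of the second kind has absolute edge at most $r'-\Omega(1)$. Every hypothesis of the first kind has absolute edge at most $r+O(\sigma)$. Since $r<r'$ by (5), AdaBoost selects $v_j$. This completes the induction.

Finally, $\omega_s\to0$, so Lemma 2.2 shows that $\|\pi'_{t^*+j}-P'_j\|\to0$. Hence $r_t\to r'$. ∎

## 4 Conclusion

AdaBoost always reaches half of the optimal minimal margin, and we have shown that nothing more can be guaranteed, even with an exact base learner. Within that factor of two, its behavior on a given data set is undecidable, and its vote need not converge. So no algorithmic test can identify the data sets on which AdaBoost could replace a margin maximizing algorithm such as AdaBoostV or SparsiBoost.

Two questions remain open. Theorem 1 matches the bound $\Upsilon(\rho^*)$ near the points $r^{(m)}$, and we do not know whether the bound is tight for every $\rho^*$. In Theorem 4 the minimal margin converges although other margins do not, and we do not know whether the minimal margin itself can oscillate.
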